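# On the Consistency of Temporal-Difference Learning with Infinitely Many Features: A Dichotomy for Ergodic Markov Chains

Claude

*Autonomous unpublished manuscript*

**Abstract.** With finitely many features, temporal-difference learning converges under laws of large numbers and moment conditions, but its limit only approximates the cost-to-go function. This paper determines the stationary ergodic Markov chains on which that function itself can be learned, whatever the representation of the states. The condition is that the law of large numbers hold in mean, uniformly over Borel sets. It involves no rate, and it is satisfied by every positive Harris chain and every strongly mixing chain. Under this condition, TD(λ) with bounded Hilbert-space features of dense span, square-integrable costs and polynomial stepsizes is almost surely consistent, in measure and in time average. Moreover, the error of the pointwise median of its iterates obeys, in probability, the usual approximation–estimation bound for independent samples. If the condition fails and the cost-to-go function is not constant, no rule that observes only states and costs is consistent under all Borel codings of the states. An example shows that the unaveraged iterates can be unbounded even on a countable positive recurrent chain.

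**Keywords:** temporal-difference learning, kernel methods, universal consistency, Markov chains, positive Harris recurrence, strong ergodicity

## 1. Introduction

Temporal-difference learning (Sutton, 1988) estimates the discounted cost-to-go function of a Markov chain from a single trajectory. For finitely many features, Tsitsiklis and Van Roy (1997) proved almost sure convergence under conditions that call for fast mixing. Tadić (2001) showed that mixing is not needed. With stepsizes of order $1/n$ and suitable second moments, laws of large numbers suffice, so all positive Harris chains are covered. He also argued that these assumptions could hardly be weakened. Liu, Chen, and Zhang (2025) have since obtained results of the same kind for nonlinear recursions in finite dimension.

Finitely many features leave an approximation error that no amount of data removes. Eliminating it requires infinitely many, such as those of a reproducing kernel. The closest analyses of that case return to independent transitions or geometric mixing (Duan, Wang, & Wainwright, 2021; Berthier, Kobeissi, & Bach, 2022). Some assumption beyond ergodicity is to be expected, since no regression estimate is consistent for all ergodic processes (Nobel, 1999). Tadić's question about the weakest assumptions therefore arises again: on which chains can the cost-to-go function itself be learned?

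This paper answers the question for stationary ergodic chains, bounded features and square-integrable costs. There are two cases.

1. *The law of large numbers holds in mean, uniformly over Borel sets.* Then TD(λ) with polynomial stepsizes, without regularization or projection, is almost surely consistent for all features of dense span, in measure and in time average (Theorem 1). In probability, its error obeys a bound of the same order as for independent samples, however slowly the chain mixes (Theorem 2).
2. *This uniformity fails.* Then, for any non-constant cost-to-go function, every learning rule is inconsistent under some Borel coding of the states (Theorem 3).

Thus, if any method learns the cost-to-go function irrespective of how the states are coded, so does temporal-difference learning with a Gaussian kernel, followed by a median over time.

Section 2 defines the algorithm, states the assumptions and compares them with earlier work. Section 3 treats the first case and Section 4 the second. Section 5 contains examples, one of which shows that aggregation over time cannot be omitted. Two lemmas concerning only the chain are proved in the Appendix.

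## 2. Algorithm and assumptions

Let $\{X_n\}_{n\ge0}$ be a homogeneous Markov chain in $R^{d'}$ with transition probability $P$, and let $\mathcal F_n=\sigma(X_0,\dots,X_n)$. Let $H$ be a real separable Hilbert space. The feature map $\phi:R^{d'}\to H$ and the cost $g:R^{d'}\times R^{d'}\to R$ are Borel-measurable. For $\alpha\in(0,1)$, $\lambda\in[0,1]$ and $\beta=\alpha\lambda$, the algorithm starts from $\theta_0=0$ and is given by

$$\theta_{n+1}=\theta_n+\gamma_n\delta_n\varepsilon_n,\tag{1}$$

$$\delta_n=g(X_n,X_{n+1})+\alpha\langle\theta_n,\phi(X_{n+1})\rangle-\langle\theta_n,\phi(X_n)\rangle,\tag{2}$$

$$\varepsilon_n=\sum_{i=0}^n\beta^{n-i}\phi(X_i).\tag{3}$$

The functions $f_n(x)=\langle\theta_n,\phi(x)\rangle$ are estimates of

$$f_*(x)=E\Big(\sum_{n=0}^\infty\alpha^ng(X_n,X_{n+1})\,\Big|\,X_0=x\Big).$$

Probability is denoted by $\mathcal P$, the indicator of $A$ by $I_A$, and the norm of $L^2(\mu)$ by $\|\cdot\|_\mu$. The following assumptions are used.

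**A1.** $\gamma_n=c(n+1)^{-a}$, where $c>0$ and $a\in(0,1]$.

**A2.** $\{X_n\}_{n\ge0}$ is stationary and ergodic, with marginal law $\mu$.

**A3.** $\|\phi(x)\|\le1$ for all $x$, and $\sigma_g^2=E\,g^2(X_0,X_1)<\infty$.

**A4.** With the supremum taken over all Borel sets,
$$\lim_{n\to\infty}\ \sup_A\ E\Big|n^{-1}\sum_{i=0}^{n-1}I_A(X_i)-\mu(A)\Big|=0.$$

**A5.** $f_*$ lies in the closure of $\{\langle\theta,\phi\rangle:\theta\in H\}$ in $L^2(\mu)$.

Put $\Gamma_n=\sum_{k<n}\gamma_k$. The error is measured by

$$\Delta_n(t)=\Gamma_n^{-1}\sum_{k<n}\gamma_k\,\mu(|f_k-f_*|>t),\qquad t>0.$$

This is an error over the whole state-space, not only at the visited states. Let $\hat f_n(x)$ be the smallest weighted median of $f_0(x),\dots,f_{n-1}(x)$, with weights $\gamma_0,\dots,\gamma_{n-1}$, and let $\bar f_n(x)$ be their weighted mean. Wherever the median errs by more than $t$, so do iterates carrying at least half of the weight. Hence

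$$\mu(|\hat f_n-f_*|>t)\le2\Delta_n(t).\tag{4}$$

Rates are expressed through

$$\rho_n=\inf_{\theta\in H}\Big\{\|\langle\theta,\phi\rangle-f_*\|_\mu^2+\Gamma_n^{-1}\|\theta\|^2\Big\}+\sigma_g^2\,\Gamma_n^{-1}\sum_{k<n}\gamma_k^2 .$$

*Remark.* Under A2 and A3, $\|f_*\|_\mu\le\sigma_g/(1-\alpha)$, and

$$\xi_n=g(X_n,X_{n+1})+\alpha f_*(X_{n+1})-f_*(X_n)$$

satisfies $E(\xi_n\mid\mathcal F_n)=0$ and $E\xi_n^2\le4\sigma_g^2/(1-\alpha)^2$. Since $\gamma_n$ decreases and $\Gamma_n\to\infty$, the ergodic theorem and summation by parts give

$$\lim_{n\to\infty}\Gamma_n^{-1}\sum_{k<n}\gamma_k\psi(X_k,X_{k+1})=E\psi(X_0,X_1)\quad\text{w.p.1}\tag{5}$$

for every integrable $\psi$.

Assumption A1 includes the stepsizes $c/(n+1)$ of Tadić (2001), as well as stepsizes that are not square-summable. Under A2, almost sure conclusions also hold for $\mu$-almost every initial state. The Gaussian kernel has a feature map of norm one whose span is dense in $L^2(\mu)$ for every $\mu$ (Steinwart & Christmann, 2008, Chapter 4), so A5 can be met without any knowledge of the chain.

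Assumption A4 is the central one. For each fixed set, the limit is zero by ergodicity, and A4 asks only that the convergence be uniform. The supremum stands outside the expectation, so this is not a Glivenko–Cantelli condition. Every strongly mixing chain satisfies A4, because the covariances of $I_A(X_0)$ and $I_A(X_n)$ tend to zero uniformly in $A$. Every positive Harris chain satisfies it as well. Indeed, the Cesàro means of $P^n(x,\cdot)$ then converge to $\mu$ in total variation (Meyn & Tweedie, 1993, Chapter 13), which gives condition (d) of Lemma 4. That lemma also shows that A4 is equivalent to the absence of non-trivial almost invariant sets. For group actions this property is called strong ergodicity (Schmidt, 1980). A related notion for stationary processes was studied by Rosenblatt (1972).

The closest results on temporal-difference learning are those of Berthier et al. (2022), who analyze regularized kernel TD(0). Under a source condition of order $s\in(0,2]$, they obtain the mean-square rate $n^{-s/(1+s)}$, up to logarithms, for independent transitions. Along a trajectory they assume uniform geometric mixing and project the iterates. The exponent is retained if an oracle supplies the projection radius, and is $s/(3+s)$ otherwise. For $s\le1$, Theorem 2 gives the exponent $s/(1+s)$ with A4 in place of mixing and without projection. Its bound holds in probability rather than in mean square, and Section 5 shows that no mean-square rate is possible in this generality. Recent bounds for unprojected linear TD(0) (Lee & Orabona, 2026) also depend on a mixing time.

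In regression, Steinwart, Hush, and Scovel (2009) obtain consistency under laws of large numbers with a regularization sequence that depends on the process, and with explicit sequences under mixing rates. For Harris chains, regeneration yields local results for kernel smoothers (Karlsen & Tjøstheim, 2001). Chains satisfying A4 need not regenerate. The impossibility theorems of Nobel (1999) and Hanneke (2021) exhibit a bad process for each rule within a large class of processes. Theorem 3 finds one among the recodings of any given ergodic chain that violates A4.

Three ideas in the proofs are borrowed. Pathwise error bounds for temporal-difference methods go back to Schapire and Warmuth (1996), and Lemma 1 is a bound of that type. Agarwal and Duchi (2013) use the slow motion of iterates to pass from errors along a trajectory to errors under $\mu$. Their argument needs mixing in total variation, which A4 does not provide. Finally, strong ergodicity is known to yield a spectral gap on large sets for group actions (Boutonnet, Ioana, & Salehi Golsefidy, 2017; Li, Vigolo, & Zhang, 2023), and Lemma 4 adapts this to Markov chains. The main new steps are Lemma 3 and Theorem 3.

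## 3. Convergence analysis

Theorems 1 and 2 are proved in this section. Lemmas 1 and 2 bound the error at the visited states and do not use A4. Lemma 3 transfers that bound to states drawn from $\mu$.

For a fixed $\theta\in H$, let $\vartheta_n=\theta_n-\theta$ and $z_n=\langle\vartheta_n,\varepsilon_n\rangle$. Let $\delta_n^\theta$ be the right-hand side of (2) with $\theta$ in place of $\theta_n$, and put

$$y_n=\langle\vartheta_n,\phi(X_n)\rangle,\qquad d_n=\|\vartheta_{n+1}-\vartheta_n\|,\qquad S_n=\sum_{k<n}(\gamma_ky_k^2+d_k^2).\tag{6}$$

The letter $C$ denotes constants that may change from line to line. The first lemma holds for every sequence of states.

**Lemma 1.** *Let A1 hold and let $\|\phi\|\le1$. There are positive constants $C_1,C_2$, depending only on $\alpha,\lambda,a,c$, such that for every $\theta$, every decomposition $\delta_k^\theta=\xi_k'+\zeta_k$ and every $n\ge1$,*

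$$\|\vartheta_n\|^2+S_n\le C_1\sum_{k<n}\gamma_kz_k\xi_k'+C_2\Big(\|\theta\|^2+\sum_{k<n}\gamma_k\zeta_k^2+\sum_{k<n}\gamma_k^2\xi_k'^2\Big).\tag{7}$$

**Proof:** Let $U$ be the expression in parentheses, $b=(1-\beta)^{-1}$ and $\kappa_0=(1-\alpha)(1-\beta)$. Quantities with index $-1$ are taken to be zero. Since $\|\varepsilon_k\|\le b$ and $\phi(X_k)=\varepsilon_k-\beta\varepsilon_{k-1}$,

$$\delta_k=\delta_k^\theta+\alpha z_{k+1}-(1+\alpha\beta)z_k+\beta z_{k-1}+r_k,\qquad|r_k|\le b(d_k+d_{k-1}),\tag{8}$$

$$|y_k|\le|z_k|+|z_{k-1}|+bd_{k-1}.\tag{9}$$

Moreover, $d_k\le b\gamma_k|\delta_k|$ and

$$\|\vartheta_{k+1}\|^2-\|\vartheta_k\|^2=2\gamma_kz_k\delta_k+d_k^2.\tag{10}$$

Let $\omega\in(0,1)$ be small. Choose $n_0\ge1$ so that $\gamma_{k-1}\le\omega$ and $\gamma_{k-1}\le(1+\omega)\gamma_k$ for $k\ge n_0$. In this proof, constants denoted by $K$ depend only on $\beta$, while $C$ may depend on $\omega$.

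As $|\delta_k|\le|\delta_k^\theta|+2\|\vartheta_k\|$, induction gives $\|\vartheta_k\|^2\le CU$ for $k\le\min\{n,n_0\}$. Thus every summand in (7) with $k<n_0$ is at most $CU$ in absolute value. This settles the case $n\le n_0$.

Let $n>n_0$. The sums in the rest of the proof run over $n_0\le k<n$. Put $Y=\sum\gamma_kz_k^2$ and $D=\sum d_k^2$. By (8),

$$d_k^2\le K\gamma_k^2\big((\delta_k^\theta)^2+z_{k+1}^2+z_k^2+z_{k-1}^2+d_k^2+d_{k-1}^2\big).$$

Summing, using $|z_n|\le b\|\vartheta_n\|$, and taking $\omega$ small yields

$$D\le K\omega(Y+\|\vartheta_n\|^2)+CU.\tag{11}$$

The inequalities $2z_kz_{k\pm1}\le z_k^2+z_{k\pm1}^2$ give

$$2\sum\gamma_kz_k\big(\alpha z_{k+1}-(1+\alpha\beta)z_k+\beta z_{k-1}\big)\le(-2\kappa_0+\omega)Y+K\omega\|\vartheta_n\|^2+CU.$$

In addition,

$$2\sum\gamma_k|z_kr_k|\le\omega^{1/2}Y+K\omega^{1/2}D+CU,\qquad2\sum\gamma_k|z_k\zeta_k|\le\kappa_0Y+CU.$$

Summing (10) and inserting these bounds and (11),

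$$\|\vartheta_n\|^2+\kappa_0Y\le2\sum\gamma_kz_k\xi_k'+K\omega^{1/2}(Y+\|\vartheta_n\|^2)+CU.$$

For small $\omega$, the middle term on the right is at most half of the left-hand side. Finally, (9) and (11) imply $S_n\le C(Y+\|\vartheta_n\|^2+U)$, and (7) follows. □

The Markov property turns the first term on the right of (7) into a martingale.

**Lemma 2.** *Let A1–A3 hold, let $\theta\in H$, and put $h=f_*-\langle\theta,\phi\rangle$. Then, with $C$ depending only on $\alpha,\lambda,a,c$,*

$$E(\|\vartheta_n\|^2+S_n)\le C\Big(\|\theta\|^2+\Gamma_n\|h\|_\mu^2+\sigma_g^2\sum_{k<n}\gamma_k^2\Big),\tag{12}$$

$$\|\vartheta_n\|^2=O(\Gamma_n),\qquad\limsup_{n\to\infty}S_n/\Gamma_n\le C\|h\|_\mu^2\quad\text{w.p.1}.\tag{13}$$

**Proof:** Lemma 1 with $\theta=0$ and $\xi_k'=0$, together with (5), gives $\|\theta_n\|^2=O(\Gamma_n)$ w.p.1. This proves the first part of (13).

For the given $\theta$,

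$$\delta_k^\theta=\xi_k+\zeta_k,\qquad\zeta_k=h(X_k)-\alpha h(X_{k+1}).\tag{14}$$

The variable $z_k$ is square-integrable and $\mathcal F_k$-measurable, so $E(z_k\xi_k)=0$. Taking expectations in (7) gives (12).

Since $\gamma_k/\Gamma_{k+1}\le(k+1)^{-1}$, the series $\sum_k\gamma_k^2\Gamma_{k+1}^{-1}E(\xi_k^2\mid\mathcal F_k)$ has finite mean. As $z_k^2=O(\Gamma_{k+1})$, it follows that

$$\sum_k\gamma_k^2z_k^2\,\Gamma_{k+1}^{-2}E(\xi_k^2\mid\mathcal F_k)<\infty\quad\text{w.p.1}.$$

The martingale convergence theorem and Kronecker's lemma give $\sum_{k<n}\gamma_kz_k\xi_k=o(\Gamma_n)$. By (5), $\sum_{k<n}\gamma_k^2\xi_k^2=o(\Gamma_n)$ and $\lim_n\Gamma_n^{-1}\sum_{k<n}\gamma_k\zeta_k^2\le4\|h\|_\mu^2$. The second part of (13) now follows from (7). □

The next lemma is the key step, and it applies to any adapted sequence of parameters. The difficulty is that $\vartheta_k$ depends on the trajectory, while the law of $X_{k+j}$ given $\mathcal F_k$ may be singular with respect to $\mu$ for every $j$. The proof uses a spectral gap for the chain observed on a large set, applied to the single function $\phi\otimes\phi$. This controls all parameter values at once. Long excursions from the set are discarded, so that the parameter has little time to move.

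**Lemma 3.** *Let A1, A2 and A4 hold, let $\|\phi\|\le1$, and let $\eta\in(0,1/4]$. There are a Borel set $G$ with $\mu(G)\ge1-2\eta$ and a constant $C$, depending only on the chain, $a$, $c$ and $\eta$, with the following property. Let $\{\vartheta_k\}$ be any $H$-valued sequence adapted to $\{\mathcal F_k\}$, define $S_N$ by (6), and put*

$$S_N'=\sum_{k<N}\gamma_kI_G(X_k)\int_G\langle\vartheta_k,\phi\rangle^2d\mu .$$

*Then*

$$ES_N'\le C\big(ES_{3N}+\max_{k<N}E\|\vartheta_k\|^2\big).\tag{15}$$

*If $ES_N=O(\Gamma_N)$ and $\|\vartheta_N\|^2=O(\Gamma_N)$ w.p.1, then also*

$$\limsup_{N\to\infty}S_N'/\Gamma_N\le C\limsup_{N\to\infty}S_N/\Gamma_N\quad\text{w.p.1}.\tag{16}$$

**Proof:** Let $B$ be the set in Lemma 4(c), and let $\nu=\mu(\cdot\mid B)$. In this proof, $n$ ranges over powers of two. To each $n$ assign

$$J=\lceil\log^2n\rceil,\qquad M=\lceil n^{a/4}\rceil,$$

and let $Q,L,r,u,v$ be the objects of Lemma 5 for this $M$. There is a power of two $n_1$ such that, for $n\ge n_1$, Lemma 5 applies and

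$$JM\le n,\qquad\gamma_n(JM)^2\le1,\qquad r^J\ge1/2.\tag{17}$$

*Construction of $G$.* The function $\Phi=\phi\otimes\phi$ takes values in the unit ball of the space of Hilbert–Schmidt operators on $H$. Let

$$R(x)=\Big\|(L^J\Phi)(x)-r^Ju(x)\int v\Phi\,d\nu\Big\|_{HS},\qquad x\in B.$$

Applying (26) to each coordinate of $\Phi$ in an orthonormal basis and summing the squares gives $\int R^2d\nu\le Cq^{2J}$. Furthermore, for all $x\in B$ and all $\vartheta\in H$,

$$r^Ju(x)\int v\langle\vartheta,\phi\rangle^2d\nu\le\big(L^J\langle\vartheta,\phi\rangle^2\big)(x)+\|\vartheta\|^2R(x).\tag{18}$$

Let $G_n=\{x\in B:u(x)\ge1/2,\ v(x)\ge1/2,\ R(x)\le n^{-2}\}$. Chebyshev's inequality yields

$$\nu(B\setminus G_n)\le C(M^{-1}+n^4q^{2J}).$$

This bound is summable over powers of two and does not depend on $\phi$. After enlarging $n_1$, the set $G=\bigcap_{n\ge n_1}G_n$ therefore satisfies $\mu(G)\ge1-2\eta$.

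*Comparison with the trajectory.* Let $n\ge n_1$ and $n\le k<2n$. If $X_k\notin B$, put $Z_k=0$. Otherwise, let $k=T_0(k)<T_1(k)<\cdots$ be the successive visits to $B$, and put

$$Z_k=\sum_{j=0}^J2^{-J}\binom Jj\,I\{T_i(k)-T_{i-1}(k)\le M,\ 1\le i\le j\}\,\langle\vartheta_k,\phi(X_{T_j(k)})\rangle^2 .$$

Then $Z_k$ is $\mathcal F_{k+JM}$-measurable and $0\le Z_k\le\|\vartheta_k\|^2$. Since $L^J=\sum_j2^{-J}\binom JjQ^j$, the strong Markov property shows that, on $\{X_k\in B\}$, $E(Z_k\mid\mathcal F_k)$ equals $(L^J\langle\vartheta,\phi\rangle^2)(X_k)$ evaluated at $\vartheta=\vartheta_k$. As $v\ge0$, (17) and (18) imply

$$I_G(X_k)\int_G\langle\vartheta_k,\phi\rangle^2d\mu\le8E(Z_k\mid\mathcal F_k)+32k^{-2}\|\vartheta_k\|^2.\tag{19}$$

In a non-zero term of $Z_k$, the time $l=T_j(k)$ satisfies $l\le k+JM<3n$, so

$$\langle\vartheta_k,\phi(X_l)\rangle^2\le2y_l^2+2JM\sum_{i=k}^{k+JM-1}d_i^2 .$$

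For each $j$, the map $k\mapsto T_j(k)$ is injective on the times of visits to $B$. Using (17) and $\gamma_n\le3\gamma_l$ for $l<3n$, it follows that

$$\sum_{k=n}^{2n-1}\gamma_kZ_k\le2\gamma_n\sum_{l=n}^{3n-1}\big(y_l^2+(JM)^2d_l^2\big)\le6(S_{3n}-S_n).\tag{20}$$

An index belongs to at most two of the intervals $[n,3n)$. Hence

$$\sum_{n_1\le k<N}\gamma_kZ_k\le12S_{3N}.\tag{21}$$

The terms of $S_N'$ with $k<n_1$ are at most $c\|\vartheta_k\|^2$. Thus (19) and (21) give (15).

*Almost sure bound.* For $n\le k<2n$, put $Z_k'=Z_kI\{\|\vartheta_k\|^2\le\Gamma_n\log n\}$. The indicator is $\mathcal F_k$-measurable and, w.p.1, equals one for all large $k$. Let

$$V_n=\sum_{k=n}^{2n-1}\gamma_k\big(E(Z_k'\mid\mathcal F_k)-Z_k'\big).$$

Summands whose indices differ by at least $JM$ are uncorrelated. By (20) and (17),

$$EV_n^2\le2JM\,\gamma_n\Gamma_n\log n\sum_{k=n}^{2n-1}\gamma_kEZ_k=O(\gamma_n^{1/2}\Gamma_n^2\log n).$$

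Since $\Gamma_n=O(n\gamma_n\log n)$, the numbers $EV_n^2/(n\gamma_n)^2$ are summable over powers of two. Therefore $V_n=o(n\gamma_n)$ w.p.1. As $n\gamma_n\le2(\Gamma_{2n}-\Gamma_n)$, this gives $\sum_{n<N}V_n=o(\Gamma_N)$.

Also, $\sum_k\gamma_kk^{-2}\|\vartheta_k\|^2<\infty$ w.p.1. Consequently, (19) and (21) yield $S_N'\le96S_{3N}+o(\Gamma_N)$ when $N$ is a power of two. Because $S_N'$ is non-decreasing and $\Gamma_{jN}\le j\Gamma_N$ for integers $j\ge1$, (16) follows. □

Consistency can now be established.

**Theorem 1.** *Let A1–A5 hold. Then, w.p.1, $\Delta_n(t)\to0$ for every $t>0$, and $\hat f_n\to f_*$ in $\mu$-measure. If $a=1$, then also $\bar f_n\to f_*$ in $\mu$-measure w.p.1.*

**Proof:** Fix $\eta$, take $G$ from Lemma 3, and put $e_k=\int_G(f_k-f_*)^2d\mu$. Chebyshev's inequality gives

$$\Delta_n(t)\le\mu(G^c)+\Gamma_n^{-1}\sum_{k<n}\gamma_kI_{G^c}(X_k)+t^{-2}\Gamma_n^{-1}\sum_{k<n}\gamma_kI_G(X_k)e_k.\tag{22}$$

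For any $\theta$, with $h$ as in Lemma 2,

$$\Gamma_n^{-1}\sum_{k<n}\gamma_kI_G(X_k)e_k\le2S_n'/\Gamma_n+2\|h\|_\mu^2.\tag{23}$$

By Lemmas 2 and 3, the upper limit of the right-hand side is at most $C\|h\|_\mu^2$ w.p.1. The left-hand side does not depend on $\theta$, so it tends to zero by A5. Then (5) and (22) give $\limsup_n\Delta_n(t)\le4\eta$ for all $t$. Letting $\eta\to0$ along a sequence and using (4) proves the first two assertions.

Now let $a=1$. By (14), $|\delta_k-\xi_k|\le|\zeta_k|+|y_k|+|y_{k+1}|+d_k$. Hence (5), (13) and A5 imply, in the same way,

$$\sum_{k<N}\gamma_k(\delta_k-\xi_k)^2=o(\Gamma_N)\quad\text{w.p.1}.$$

For a power of two $n$, let $O_n=\max_{n\le k,l<2n}\|\theta_k-\theta_l\|$. The martingale $\sum_k\gamma_k\xi_k\varepsilon_k$ is bounded in mean square and so converges w.p.1. Since $\Gamma_{2n}-\Gamma_n\le c$,

$$O_n^2\le o(1)+C\sum_{k=n}^{2n-1}\gamma_k(\delta_k-\xi_k)^2 .$$

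There are $O(\Gamma_N)$ powers of two below $N$, and therefore $\sum_{n<N}O_n^2=o(\Gamma_N)$.

By the ergodic theorem, for all large $n$ at least a quarter of the times $l\in[n,2n)$ have $X_l\in G$. Averaging the inequality $e_k\le2e_l+2O_n^2$ over these $l$ gives

$$\sum_{k=n}^{2n-1}\gamma_ke_k\le C\sum_{l=n}^{2n-1}\gamma_lI_G(X_l)e_l+CO_n^2 .$$

Thus $\sum_{k<N}\gamma_ke_k=o(\Gamma_N)$, and Jensen's inequality yields $\int_G(\bar f_N-f_*)^2d\mu\to0$. Since $\mu(G^c)$ is arbitrarily small, the proof is complete. □

If $g$ is bounded, the iterates can be clipped at $\pm\sup|g|/(1-\alpha)$ before they are averaged. For every $a\in(0,1]$, Theorem 1 implies that this average converges to $f_*$ in $L^2(\mu)$ w.p.1.

The next theorem shows that slow mixing does not affect the order of the error bound in probability.

**Theorem 2.** *Let A1–A4 hold. For every $\eta>0$ there is a constant $C_\eta$, depending only on $\eta$, the chain, $\alpha$, $\lambda$, $a$ and $c$, such that*

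$$E\Delta_n(t)\le\eta+C_\eta\,t^{-2}\rho_n,\qquad n\ge1,\ t>0.\tag{24}$$

*In particular, if $X'$ has law $\mu$ and is independent of the chain, then $(\hat f_n(X')-f_*(X'))^2=O(\rho_n)$ in probability.*

**Proof:** It may be assumed that $\eta\le1$. Apply Lemma 3 with $\eta/4$ in place of $\eta$. The first two terms on the right of (22) then have total mean at most $\eta$. By (23), (15) and (12), the mean of the third is at most

$$Ct^{-2}\Gamma_n^{-1}\Big(\|\theta\|^2+\Gamma_{3n}\|h\|_\mu^2+\sigma_g^2\sum_{k<3n}\gamma_k^2\Big).$$

Since $\gamma_k$ decreases, replacing $3n$ by $n$ costs at most a factor of three. Minimizing over $\theta$ gives (24), and (4) gives the last assertion. □

To obtain explicit rates, suppose that

$$\inf_\theta\big\{\|\langle\theta,\phi\rangle-f_*\|_\mu^2+T^{-1}\|\theta\|^2\big\}=O(T^{-s})$$

for some $s\in(0,1]$, as happens under a source condition of order $s$. With $a=s/(1+s)$, one has $\rho_n=O(n^{-s/(1+s)})$ for $s<1$ and $\rho_n=O(n^{-1/2}\log n)$ for $s=1$. These are the exponents obtained from independent samples by Ying and Pontil (2008) for regression and by Berthier et al. (2022) for temporal-difference learning.

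## 4. Necessity of the condition

This section shows that the need for A4 is not particular to the algorithm (1)–(3).

A *coding* is a Borel injection $\pi:R^{d'}\to R^{d'}$. It loses no information, and $\{\pi(X_n)\}$ is the same chain with renamed states. A *learning rule* is a sequence of real Borel functions $F_n$ of a query state, $n+1$ observed states and $n$ observed costs. The rule is *consistent under $\pi$* if

$$F_n\big(\pi(X');\ \pi(X_0),\dots,\pi(X_n);\ g(X_0,X_1),\dots,g(X_{n-1},X_n)\big)-f_*(X')\to0$$

in probability, with $X'$ as in Theorem 2. The rule may be designed with full knowledge of $P$ and $g$, but not of $\pi$.

**Theorem 3.** *Let A2 hold, let $\sigma_g<\infty$, and suppose that $f_*$ is not $\mu$-almost everywhere constant. If A4 fails, then for every learning rule there is a coding under which the rule is not consistent.*

**Proof:** *Almost invariant sets.* By Lemma 4, there are sets $A_m$ with $\mu(A_m)\to p\in(0,1)$ and

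$$\partial(A_m):=\mathcal P\big(I_{A_m}(X_0)\ne I_{A_m}(X_1)\big)\to0 .$$

Since $\|PI_{A_m}-I_{A_m}\|_\mu^2\le\partial(A_m)$, every weak limit point of $\{I_{A_m}\}$ in $L^2(\mu)$ is $P$-invariant, and hence constant by ergodicity. Thus $I_{A_m}\to p$ weakly. In particular, $\mu$ has no atoms.

Choose $b\in R$ and $t>0$ so that $S_-=\{f_*<b-t\}$ and $S_+=\{f_*>b+t\}$ both have positive measure. Suppose that a rule is consistent under every coding.

*A Baire space of codings.* Equip $\mathbb K=\{0,1\}^{\mathbb N}$ with the distance $2^{-j}$, where $j$ is the first position at which two sequences differ. Identify $\mathbb K$ topologically with a Cantor subset of $R^{d'}$, and fix a Borel injection $\iota:R^{d'}\to\mathbb K$.

Let $\mathcal C$ consist of the Borel maps $\pi:R^{d'}\to\mathbb K$ that are injective on a set of full measure, with maps equal almost everywhere identified. Each of them agrees almost everywhere with a coding, because the exceptional set can be sent injectively into a ball disjoint from $\mathbb K$.

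Give $\mathcal C$ the topology of convergence in $\mu$-measure. A map $\pi$ belongs to $\mathcal C$ exactly when every digit $\iota_i$ is almost everywhere a Borel function of $\pi$. Equivalently, for all $i$ and $j$ there is a function $\psi$ of finitely many digits with $\mu(\iota_i\ne\psi\circ\pi)<1/j$. These are countably many open conditions in the complete metric space of all Borel maps into $\mathbb K$. Hence $\mathcal C$ is a non-empty Baire space.

*Symmetrization.* Let $\sigma$ be Haar-distributed on the compact group of isometries of $\mathbb K$, independently of the chain and of $X'$. Let $W_n(\pi,x)$ be the conditional probability, given $X_0,\dots,X_n$, that the rule returns a value above $b$ at the state $x$ under the coding $\sigma\circ\pi$. An isometry between finite subsets of $\mathbb K$ extends to all of $\mathbb K$. Therefore $W_n(\pi,x)$ depends only on the observed costs and on the mutual distances of $\pi(x),\pi(X_0),\dots,\pi(X_n)$. Put

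$$\mathcal R_n(\pi)=\int_{S_-}EW_n(\pi,x)\,\mu(dx).$$

The distance on $\mathbb K$ is locally constant off the diagonal. So, if $\pi_j\to\pi$ in $\mathcal C$, the mutual distances of the codes of $X',X_0,\dots,X_n$ are the same under $\pi_j$ and $\pi$ with probability tending to one. Thus $\mathcal R_n$ is continuous on $\mathcal C$. Consistency and dominated convergence imply that, for every $\pi\in\mathcal C$,

$$\mathcal R_n(\pi)\to0,\qquad\int_{S_+}\big(1-EW_n(\pi,x)\big)\mu(dx)\to0.\tag{25}$$

Let $\epsilon=p(1-p)\mu(S_-)/4$. The closed sets $\{\pi:\sup_{n\ge N}\mathcal R_n(\pi)\le\epsilon\}$, $N\ge1$, cover $\mathcal C$, so one of them has an interior point $\pi_0$. Hence there are $N$, $D$ and $\epsilon'>0$ with the following property: $\mathcal R_n(\pi)\le\epsilon$ for all $n\ge N$ whenever $\pi\in\mathcal C$ has the same first $D$ digits as $\pi_0$ outside a set of measure at most $\epsilon'$.

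*A coding that misleads the rule.* Choose disjoint sets $R_w\subset S_+$, $w\in\{0,1\}^D$, each of positive measure and with total measure at most $\epsilon'$. Let $w(x)=w$ on $R_w$. Elsewhere, let $w(x)$ be the first $D$ digits of $\pi_0(x)$. Define $\pi_1(x)$ as the word $w(x)$ followed by $\iota(x)$.

By (25), there are $n\ge N$ and points $x_w\in R_w$ with $EW_n(\pi_1,x_w)\ge3/4$ for every $w$. Since $\mu$ has no atoms, $D'>D$ can be chosen so that the following event $\Omega'$ has probability at least $3/4$: none of $X_0,\dots,X_n$ equals any $x_w$, and distinct points among all of these are distinguished by the first $D'$ digits of $\pi_1$. Then

$$E\big(I_{\Omega'}W_n(\pi_1,x_w)\big)\ge1/2 .$$

For $x\in A_m\cap S_-$, let $\pi^{(m)}(x)$ be the first $D'$ digits of $\pi_1(x_{w(x)})$ followed by $\iota(x)$. For all other $x$, let it be the first $D'$ digits of $\pi_1(x)$ followed by $\iota(x)$. This map is injective and begins with $w(x)$, so $\mathcal R_n(\pi^{(m)})\le\epsilon$.

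Suppose that $\Omega'$ occurs and that $X_0,\dots,X_n$ avoid $A_m$. Then a state $x\in A_m\cap S_-$ produces under $\pi^{(m)}$ the same mutual distances as $x_{w(x)}$ does under $\pi_1$. Consequently,

$$\mathcal R_n(\pi^{(m)})\ge\sum_w\mu\big(A_m\cap S_-\cap\{w(\cdot)=w\}\big)\,E\big(I_{\Omega'}W_n(\pi_1,x_w)\,I\{X_0,\dots,X_n\notin A_m\}\big).$$

Replacing the last indicator by $I\{X_0\notin A_m\}$ changes the expectation by at most $n\,\partial(A_m)$. Conditioning on $X_0$ and using the weak convergence of $I_{A_m}$ now gives

$$\liminf_{m\to\infty}\mathcal R_n(\pi^{(m)})\ge p(1-p)\mu(S_-)/2=2\epsilon .$$

This is a contradiction. □

Theorems 1 and 3 combine into the following characterization.

**Corollary 1.** *Let A1 and A2 hold, let $\sigma_g<\infty$, and suppose that $f_*$ is not $\mu$-almost everywhere constant. The following are equivalent.*

*(a) A4 holds.*

*(b) For every feature map satisfying A3 and A5, the algorithm (1)–(3) has $\Delta_n(t)\to0$ w.p.1 for all $t>0$.*

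*(c) Some learning rule is consistent under every coding.*

**Proof:** By Theorem 1, (a) implies (b), and by Theorem 3, (c) implies (a). Assume (b), and consider the rule that runs (1)–(3) with the Gaussian feature map $\phi^\circ$ and returns $\hat f_n$. Under a coding $\pi$, it uses the features $\phi^\circ\circ\pi$. Their span is dense in $L^2(\mu)$, because $\pi$ is a Borel isomorphism onto its image. The rule is therefore consistent by (4). □

## 5. Examples

The first example is the queue considered by Tadić (2001). The waiting times of a GI/G/1 queue satisfy $X_{n+1}=(X_n+U_{n+1}-V_{n+1})_+$, where $U_n$ and $V_n$ are the service and interarrival times. If $EU_1<EV_1<\infty$, the chain is positive Harris and $\mu(\{0\})>0$ (Asmussen, 1987). With Gaussian features, Theorems 1 and 2 apply to every square-integrable cost. For a bounded cost, such as the indicator of a missed deadline, no moment of $U_1$ beyond the first is needed. The queue may also start empty, in which case the right-hand side of (24) is divided by $\mu(\{0\})$.

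Assumption A4 reaches beyond Harris chains. On the two-dimensional torus with Lebesgue measure, let each step apply a matrix chosen uniformly from a finite generating set of $SL_2(\mathbb Z)$. This action has no non-trivial asymptotically invariant sequence of sets (Schmidt, 1980), so A4 holds by Lemma 4. Yet every $P^n(x,\cdot)$ has finite support and is singular with respect to $\mu$.

Assumption A4 can also fail for a simple time series. Let $X_{n+1}=(X_n+U_{n+1})/2$, where the $U_n$ are independent fair bits. This chain is ergodic with the uniform law on $[0,1]$. Let $A_m$ be the set of points whose first $2m+1$ binary digits contain a majority of ones. Then $\mu(A_m)=1/2$. One step changes the number of ones by at most one, so $\partial(A_m)=O(m^{-1/2})$, and Theorem 3 applies.

The last example shows that the convergence of the iterates themselves, which Tadić (2001) proved for positive Harris chains, does not extend to infinitely many features.

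**Theorem 4.** *Let $\lambda=0$, $\alpha\in(0,1)$ and $\gamma_n=c/(n+1)$. There are an irreducible, aperiodic, positive recurrent chain on a countable set, a state $0$, a bounded cost, and features satisfying A3 and A5, such that $\sup_n|f_n(0)|=\infty$ w.p.1 when $X_0=0$.*

**Proof:** The states are $0$ and, for each $k\ge1$, a state $x_k$ and a corridor $x_{k,0},\dots,x_{k,l_k}$. From $0$, the chain moves to $x_k$ with probability $p_k$, moves to $x_{k,0}$ with probability $p_k'=4^{-k}/l_k$, and otherwise stays. From $x_k$ it returns to $0$. A corridor is traversed in order and ends with a return to $0$. With orthonormal vectors $e_0,e_k,e_k'$, put

$$\phi(0)=e_0,\qquad\phi(x_k)=16^{-k}e_k,\qquad\phi(x_{k,i})=(e_0+e_k+e_k')/\sqrt3 .$$

Let $f$ be the indicator of $\{x_1,x_2,\dots\}$, and let $g(x,x')=f(x)-\alpha f(x')$. Then $f_*=f$, whatever the transition probabilities. The parameter $\sum_{j\le k}16^j(e_j-e_j')$ represents the indicator of $\{x_1,\dots,x_k\}$, so A5 holds.

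The constants are chosen inductively, starting from $p_0'=1$. Put $p_k=4^{-k}p_{k-1}'$. Consider the finite chain that retains $0$, the states $x_1,\dots,x_k$ and the first $k-1$ corridors, all other moves being replaced by staying at $0$. Its $2k$ distinct feature vectors are linearly independent, and they represent $f$ exactly. For a finite irreducible chain with such features and the present stepsizes, Theorems 1 and 2 of Tadić (2001) give $f_n\to f$ on its states w.p.1. Hence there is $n_k$ such that, for this finite chain,

$$\mathcal P\big(\langle\theta_n,e_k\rangle\ge16^k-1\text{ for all }n\ge n_k\big)\ge1-2^{-k}.$$

Choose an integer $l_k\ge\max\{n_k,1/p_{k-1}'\}$.

The full chain stays at $0$ with probability at least $1/3$, and its mean return time to $0$ is $1+\sum_kp_k+\sum_kp_k'(l_k+1)\le2$. Let $\tau_k$ be the first visit to $x_{k,0}$. Then $\mathcal P(\tau_k\le n_k)\le4^{-k}$. Wald's identity gives $E\tau_k\le2/p_k'$, so $\mathcal P(\tau_k>8^kl_k)\le2^{1-k}$. The probability of visiting a state with index $j>k$ before $\tau_k$ is at most $\sum_{j>k}(p_j+p_j')/p_k'\le4^{-k}$.

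Couple the full chain with the finite one until its first omitted move. The update at time $\tau_k-1$ changes only the coordinate along $e_0$. By the Borel–Cantelli lemma, w.p.1 and for all large $k$,

$$\tau_k\le8^kl_k,\qquad\langle\theta_{\tau_k},e_k\rangle\ge16^k-1,\qquad\langle\theta_{\tau_k},e_k'\rangle=0 .$$

Suppose that $|f_n(0)|\le K$ for all $n$ on such a path. Then $f_{\tau_k}(x_{k,0})\ge(16^k-1-K)/\sqrt3$. Each of the next $l_k$ updates multiplies $f_n(x_{k,0})$ by $1-(1-\alpha)\gamma_n$, and the stepsizes of these updates sum to at least $c/(8^k+1)$. For large $k$, the value $f_n(x_{k,0})$ therefore falls by at least a constant multiple of $2^k$. Each of these updates is parallel to $\phi(x_{k,0})$, so $f_n(0)$ falls by $1/\sqrt3$ times as much. This contradicts the bound $K$. □

Chains of the same shape explain why Theorem 2 is stated in probability. Give the $k$-th corridor the feature $e_k'$ and the value $f=\pm2^{-k}$, let $\phi$ and $f$ vanish elsewhere, and define $g$ from $f$ as above. Then $f_*$ is represented by a parameter of norm less than one. The $k$-th corridor has measure at least $4^{-k}/2$, but with probability at least $3/4$ it is not visited by time $l_k$. For any rule, the mean-square error at that time, averaged over the signs, is thus at least a constant multiple of $16^{-k}$, however large $l_k$ is.

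## 6. Conclusion

For stationary ergodic Markov chains and square-integrable costs, a non-constant cost-to-go function can be learned under every coding of the states exactly when the law of large numbers holds in mean uniformly over sets. When it does, ordinary TD(λ) with bounded features of dense span is consistent in measure and in time average. The order of its error bound in probability does not depend on the speed of mixing.

Neither the aggregation over time in Theorem 1 nor the exceptional probability in Theorem 2 can be dropped in general. The necessity statement concerns arbitrary Borel codings. It does not exclude consistency for a particular smooth representation of a chain that violates A4.

## Appendix

For a Borel set $A$, let $\partial(A)=\mathcal P(I_A(X_0)\ne I_A(X_1))$. The passage from (b) to (c) below combines a maximal-set argument, as in Li et al. (2023), with the proof of Cheeger's inequality (Lawler & Sokal, 1988).

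**Lemma 4.** *Let A2 hold. The following are equivalent.*

*(a) A4 holds.*

*(b) For every $\eta\in(0,1/4]$ there is $c_\eta\in(0,1)$ such that $\partial(A)>c_\eta$ whenever $\eta\le\mu(A)\le1-\eta$.*

*(c) For every $\eta\in(0,1/4]$ there are a Borel set $B$ with $\mu(B)\ge1-\eta$ and a constant $\kappa\in(0,1)$ such that, with $\nu=\mu(\cdot\mid B)$,*

$$2\kappa\operatorname{Var}_\nu(h)\le\int_B\int_B(h(x)-h(x'))^2P(x,dx')\,\nu(dx),\qquad h\in L^2(\nu).$$

*(d) $\sup_A\|m^{-1}\sum_{i<m}P^i(\cdot,A)-\mu(A)\|_\mu\to0$ as $m\to\infty$.*

**Proof:** *(a) implies (b).* With probability at least $1-n\,\partial(A)$, the average in A4 equals $0$ or $1$. If $\eta\le\mu(A)\le1-\eta$, the expectation in A4 is therefore at least $\eta(1-n\,\partial(A))$. Choosing $n$ so that the supremum is below $\eta/2$ gives $\partial(A)>1/(2n)$.

*(b) implies (c).* Consider the sets $W$ with $\mu(W)\le\eta$ and $\partial(W)\le c_\eta\mu(W)$. This family contains the empty set and is closed under increasing countable unions. By exhaustion, it has a member $W$ that is contained in no member of larger measure. Put $B=W^c$ and $\Lambda=\{X_0\in B,\ X_1\in B\}$.

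Every $A\subset B$ with $\mu(A)\le1/2$ satisfies

$$\mathcal P\big(\Lambda\cap\{I_A(X_0)\ne I_A(X_1)\}\big)\ge c_\eta\mu(A).$$

Otherwise $\mu(A)>0$ and $\partial(W\cup A)\le c_\eta\mu(W\cup A)$. Since $\mu(W\cup A)\le1-\eta$, (b) would force $\mu(W\cup A)<\eta$, contrary to the maximality of $W$.

Subtract a $\nu$-median from $h$, and let $\psi$ be the positive or the negative part of the result. Apply the last inequality to the sets $\{\psi^2>t\}$ and integrate over $t$. By the Cauchy–Schwarz inequality,

$$c_\eta\int_B\psi^2d\mu\le E\big(I_\Lambda|\psi^2(X_0)-\psi^2(X_1)|\big)\le2\Big(E\big(I_\Lambda(\psi(X_0)-\psi(X_1))^2\big)\int_B\psi^2d\mu\Big)^{1/2}.$$

Hence $c_\eta^2\int_B\psi^2d\mu\le4E(I_\Lambda(\psi(X_0)-\psi(X_1))^2)$. Adding these bounds for the two parts gives (c) with $\kappa=c_\eta^2/8$.

*(c) implies (d).* Let $h=I_A-\mu(A)$ and $h_m=m^{-1}\sum_{i<m}P^ih$. Then $|h_m|\le1$, $\int h_m\,d\mu=0$, and

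$$E(h_m(X_0)-h_m(X_1))^2=2\int h_m(h_m-Ph_m)\,d\mu\le4/m .$$

Therefore

$$\|h_m\|_\mu^2\le\int\Big(h_m-\int h_m\,d\nu\Big)^2d\mu\le2/(\kappa m)+4\eta ,$$

uniformly in $A$. Since $\eta$ is arbitrary, (d) follows.

*(d) implies (a).* With the same notation,

$$E\Big(n^{-1}\sum_{i<n}h(X_i)\Big)^2\le2n^{-2}\sum_{m=1}^nm\int hh_m\,d\mu\le2n^{-2}\sum_{m=1}^nm\|h_m\|_\mu ,$$

which tends to zero uniformly in $A$. □

The final lemma shows that the spectral gap on $B$ survives when long excursions are discarded.

**Lemma 5.** *Let A2 hold, and let $B,\nu,\kappa$ be as in Lemma 4(c). Let $\tau=\inf\{n\ge1:X_n\in B\}$. For an integer $M\ge1$ and $x\in B$, put*

$$Q(x,\cdot)=\mathcal P(\tau\le M,\ X_\tau\in\cdot\mid X_0=x),\qquad L=(I+Q)/2 .$$

*There are $q\in(0,1)$ and $C$, not depending on $M$, with the following property. For all large $M$ there are a number $r$ and non-negative functions $u,v$ such that*

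$$|r-1|+\|u-1\|_\nu^2+\|v-1\|_\nu^2\le C/M,$$

$$\Big\|L^Jh-r^Ju\int vh\,d\nu\Big\|_\nu\le Cq^J\|h\|_\nu,\qquad h\in L^2(\nu),\ J\ge0.\tag{26}$$

**Proof:** Inner products and norms are those of $L^2(\nu)$. The first-return kernel preserves $\nu$, and by Kac's formula the mean of $\tau$ under $\nu$ is $1/\mu(B)\le2$. Thus $Q1\le1$, $Q^*1\le1$ and $\|Q\|\le1$, while $\int(1-Q1)\,d\nu\le2/M$.

On $B$, the kernel $Q$ dominates $P$. Lemma 4(c) therefore gives

$$\langle h,(I-Q)h\rangle\ge\frac12\iint(h(x)-h(x'))^2Q(x,dx')\,\nu(dx)\ge\kappa\operatorname{Var}_\nu(h).$$

It follows that

$$\|Lh\|^2\le\tfrac12\big(\|h\|^2+\langle h,Qh\rangle\big)\le\|h\|^2-\tfrac\kappa2\operatorname{Var}_\nu(h).$$

With $q=(1-\kappa/4)^{1/2}$,

$$\|Lh\|\le q\|h\|\quad\text{whenever}\quad\operatorname{Var}_\nu(h)\ge\|h\|^2/2.\tag{27}$$

Write $L1=\ell+w$ and $L^*1=\ell+w'$, where $\ell$ is a constant and $w,w'$ have mean zero. The functions $1-L1$ and $1-L^*1$ take values in $[0,1]$ and have mean at most $1/M$. Hence $1-\ell$, $\|w\|^2$ and $\|w'\|^2$ all lie in $[0,1/M]$.

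Let $L_0$ be the compression of $L$ to the functions of mean zero. By (27), $\|L_0\|\le q$. For $r\in[(1+q)/2,2]$, the quantity $\langle w',(r-L_0)^{-1}w\rangle$ is continuous in $r$ and uniformly $O(1/M)$. For large $M$, the intermediate value theorem thus provides a solution $r=1+O(1/M)$ of

$$r=\ell+\langle w',(r-L_0)^{-1}w\rangle .$$

Put

$$u=1+(r-L_0)^{-1}w,\qquad v_0=1+(r-L_0^*)^{-1}w',\qquad v=v_0/\langle u,v_0\rangle .$$

Direct substitution gives $Lu=ru$ and $L^*v=rv$. Moreover, $\langle u,v\rangle=1$ and $\|u-1\|^2+\|v-1\|^2=O(1/M)$.

The orthogonal complement of $v$ is invariant under $L$. Its elements satisfy $|\langle1,h\rangle|\le\|v-1\|\|h\|$, so (27) applies to them when $M$ is large. For arbitrary $h$, the function $h-u\langle v,h\rangle$ lies in this complement and has norm at most $C\|h\|$. This proves (26).

Finally, $r>q$. By (26) and its adjoint, $r^{-J}L^J1\to u\langle v,1\rangle$ and $r^{-J}(L^*)^J1\to v\langle u,1\rangle$. Both inner products are positive, and both operators preserve non-negativity. Therefore $u\ge0$ and $v\ge0$. □
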